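# ON LINEAR COMPLEMENTARITY PROBLEMS WITH LEAST-ELEMENT SOLUTIONS UNDER ARBITRARY CLOSED ORDERINGS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Cottle and Pang showed that a feasible linear complementarity problem $(q,M)$ with a hidden Z-matrix has a solution which is the least element of its feasible set under a cone ordering. This paper (1) characterizes the matrices for which the same conclusion holds under *some* closed partial ordering independent of $q$, and (2) shows that whenever such an ordering exists, the problem is solved by a linear program with one additional variable and finitely many additional constraints independent of $q$. The number of these constraints is not estimated. In the spectral norm, the largest ball about the $n\times n$ identity contained in the new class has radius of order $1/\log n$. For hidden Z-matrices the radius is of order $1/\sqrt n$.

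## 1. INTRODUCTION

Suppose the nonnegative orthant has been ordered so that, whatever the vector $q$, the feasible set of the linear complementarity problem $(q,M)$ is either empty or has a least element which solves the problem. The complementarity condition can then be dropped, and a strictly increasing function minimized instead. Cottle and Veinott [6] showed that the usual ordering serves for Minkowski matrices. Cottle and Pang [3] showed that a cone ordering serves for the matrices of Mangasarian [16], now called hidden Z-matrices, and so explained why those problems are linear programs. Pang [18] proved that orderings by simplicial cones lead to no other matrices.

Our first purpose is to settle the question for all closed partial orderings, with no assumption of linearity or convexity and no restriction on $M$. Theorem 3.7 shows that a suitable ordering exists exactly when $M$ has a finite certificate, the smallest case of which is Mangasarian's condition. The ordering can then be replaced by a polyhedral one. Both conclusions of [3], the least element and the linear program, hold once a single coordinate has been adjoined.

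Our second purpose is to measure what has been gained. The P-matrices in the new class form an open set which is invariant under transposition and contains the symmetric positive definite matrices. The class also contains every $n\times n$ matrix with
$$\|M-I\|\le \frac1{25\log_2(64n)}.$$
This is optimal up to a constant factor, even if orderings that are not closed are admitted. The hidden Z-property can already fail within distance $6/\sqrt n$ of the identity when $n\ge32$.

Section 2 collects notation and earlier results. Section 3 contains the characterization, and Section 4 treats P-matrices. Section 5 discusses what the results imply for computation.

## 2. BACKGROUND

### 2.1 Preliminaries

For $M\in R^{n\times n}$ and $q\in R^n$, let
$$X(q,M)=\{x\ge0:\ q+Mx\ge0\}.$$
The problem $(q,M)$ asks for $x\in X(q,M)$ with $x^T(q+Mx)=0$. The vectors $q$ with $X(q,M)\neq\emptyset$ form the cone $F=\operatorname{pos}(I,-M)$, where $\operatorname{pos}A$ is the cone generated by the columns of $A$.

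We write $e_j$ for the unit vectors, $e$ for their sum, and $\Delta=\{x\ge0:e^Tx=1\}$. The symbol $\|\cdot\|$ denotes the Euclidean or the spectral norm. The subscript $-j$ indicates deletion of the index $j$.

For an index set $\gamma$, let $B_\gamma$ have $j$-th column $-M_{\cdot j}$ if $j\in\gamma$, and $e_j$ otherwise. If $B_\gamma$ is nonsingular and $q\in\operatorname{pos}B_\gamma$, then $(q,M)$ has the solution $\sigma_\gamma(q)$, which equals $-M_{\gamma\gamma}^{-1}q_\gamma$ on $\gamma$ and zero elsewhere.

Call $q$ *generic* if it is not in the span of any $n-1$ columns of $(I,-M)$. Generic vectors are dense in $R^n$ and in $F$. For generic $q$, every solution has the form $\sigma_\gamma(q)$ with $q$ interior to $\operatorname{pos}B_\gamma$. In particular there are only finitely many solutions.

The class $P$ consists of the matrices with positive principal minors. The following facts are in [5]. The class contains all positive definite matrices, symmetric or not, and is preserved by transposition and Schur complementation. If $M\in P$ and $x\ne0$, then $x_i(Mx)_i>0$ for some $i$. Moreover, $(q,M)$ then has exactly one solution for every $q$, and this solution is continuous in $q$.

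We also need two general theorems. An ordering is *closed* if its graph is closed.

**Theorem 2.1** (Hoffman [12]). For each matrix $A$ there is a constant $\kappa$ such that, whenever $\{z:Az\le b\}$ is nonempty, every $x$ is within $\ell_\infty$-distance $\kappa\|(Ax-b)^+\|_\infty$ of that set.

**Theorem 2.2** (Levin [15]). A closed partial ordering of a locally compact, second countable Hausdorff space admits a continuous, strictly increasing real function.

### 2.2 The results of Mangasarian, Cottle and Pang

A Z-matrix is a square matrix whose off-diagonal entries are nonpositive. The class $\mathcal C$ of hidden Z-matrices consists of those $M$ for which there are Z-matrices $X,Y$ and vectors $r,s\ge0$ with
$$MX=Y,\qquad r^TX+s^TY>0. \tag{2.1}$$

**Theorem 2.3** (Cottle and Pang [3, Theorem 3.11]). If $M\in\mathcal C$, then for every $q\in F$ the linear bijection $x\mapsto X^{-1}x$ carries $X(q,M)$ onto a polyhedral set with a least element. The pre-image of that element solves $(q,M)$.

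The converse for simplicial cone orderings [18] is the closest predecessor of our main theorem. For later work on $\mathcal C$, see [8] and [13].

A different line of work lets the objective depend on $q$; see [4], [17] and, recently, [2]. In the present paper all orderings, objectives and certificates depend on $M$ alone.

## 3. ORDERINGS, LINEAR PROGRAMS AND LEAST ELEMENTS

We shall pass from an ordering to a continuous objective, then to a homogeneous objective, and then to a finite certificate.

**Definition 3.1.** A function $f:R^n_+\to R$ is a *solving objective* for $M$ if, for every $q\in F$, it has exactly one minimizer on $X(q,M)$, and this minimizer solves $(q,M)$.

The class $\mathcal D$ consists of the matrices $M$ for which there are

- a nonnegative matrix $V\in R^{n\times m}$, with no zero column, whose first $n$ columns form the identity, and
- vectors $c\in R^m$ and $s\in R^n_+$

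such that
$$s^TMV\le c^T, \tag{3.1}$$
and such that, whenever $V_{jk}>0$, some $u\in R^m_+$ satisfies
$$c^Tu<c_k,\qquad (MVu)_i\ge (MV)_{ik}\quad\text{for all }i\ne j. \tag{3.2}$$

**Proposition 3.2.** These conditions can be met with $m=n$ if and only if $M\in\mathcal C$.

*Proof.* Let $V=I$, and let the $j$-th column of $U$ be a vector $u$ satisfying (3.2) for $k=j$. Then $X=I-U$ and $Y=MX$ are Z-matrices, and $c^TX>0$. Thus (2.1) holds with $r=c-M^Ts$.

Conversely, given (2.1), multiply $X$ and $Y$ by a small positive number so that $X\le I$. Then take $U=I-X$ and $c=r+M^Ts$. ∎

The first lemma shows that the solutions chosen by a continuous objective have a rigid structure.

**Lemma 3.3.** Let $f$ be a continuous solving objective, and let $\sigma(q)$ be its minimizer on $X(q,M)$. Then:

(i) $\sigma(tq)=t\sigma(q)$ for $q\in F$ and $t\ge0$.

(ii) There are vectors $s,q^0\ge0$ with $s^TM\le0$ and $\sigma(q^0)=0$ such that every $x\ge0$ with $s^TMx=0$ has a positive multiple in $X(q^0,M)$.

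*Proof.* We first show that $\sigma$ is continuous. Suppose $q^\nu\to q$ in $F$ and $\sigma(q^\nu)\to x$. By Theorem 2.1, each $z\in X(q,M)$ is a limit of points $z^\nu\in X(q^\nu,M)$. Hence $f(x)\le f(z)$, and so $x=\sigma(q)$. Thus $\sigma$ has a closed graph.

There is a constant $K$ with $\|\sigma(q)\|\le K\|q\|$ for generic $q\in F$. By density and the closed graph property, this bound holds throughout $F$. Continuity follows.

Let $B_\gamma$ be nonsingular, and consider the interior points of $\operatorname{pos}B_\gamma$ at which $\sigma=\sigma_\gamma$. They form a relatively closed set. The set is also open, because the $n$ positive variables remain positive nearby and force their complements to vanish. Hence either the set is empty, or $\sigma=\sigma_\gamma$ on all of $\operatorname{pos}B_\gamma$. In the latter case we say that $\gamma$ is *used*. The cones of the used sets contain every generic point of $F$, so they cover $F$. This proves (i).

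Choose a used set $\gamma$ of least cardinality, and put $q^0=\sum_{j\notin\gamma}e_j$. Then $\sigma(q^0)=0$. If $\gamma$ is empty, (ii) holds with $s=0$, so assume that it is not.

If $\gamma'$ is used and $q^0\in\operatorname{pos}B_{\gamma'}$, then $q^0=q^0+M\sigma(q^0)$ vanishes on $\gamma'$. Hence $\gamma'\subseteq\gamma$, and so $\gamma'=\gamma$. Consequently $F$ coincides with $\operatorname{pos}B_\gamma$ near $q^0$. For each column $a$ of $(I,-M)$ and small $\varepsilon>0$, we therefore have $q^0+\varepsilon a\in\operatorname{pos}B_\gamma$. With $G=-M_{\gamma\gamma}^{-1}$, this gives
$$G\ge0,\qquad GM_{\gamma\cdot}\le0.$$
Let $s$ equal $G^Te$ on $\gamma$ and zero elsewhere. Then $s\ge0$ and $s^TM\le0$. If $x\ge0$ and $s^TMx=0$, then $G(Mx)_\gamma=0$, so $(Mx)_\gamma=0$. Hence $\varepsilon x\in X(q^0,M)$ for small $\varepsilon>0$. ∎

The integral in the next proof is the device by which Rosier [21] made Lyapunov functions homogeneous. By *homogeneous* we mean that $h(tx)=th(x)$ for all $t\ge0$.

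**Lemma 3.4.** If $M$ has a continuous solving objective, then there are a continuous homogeneous function $h:R^n_+\to R$ and a vector $s\ge0$ such that
$$s^TMx<h(x)\quad\text{for all }x\in\Delta, \tag{3.3}$$
and such that, whenever $x\ge0$ and $x_j>0$, some $x'\ge0$ satisfies
$$h(x')<h(x),\qquad (Mx')_i\ge(Mx)_i\quad\text{for all }i\ne j. \tag{3.4}$$

*Proof.* Normalize the objective so that $f(0)=0$. For $v>0$, let
$$\mu(v)=\min\bigl(1,\ \inf\{\|x\|^2:x\ge0,\ |f(x)|\ge v\}\bigr).$$
This function is positive and nondecreasing. Let $\theta$ be the odd function with $\theta(v)=\int_0^v\exp(-u)\mu(u)\,du$ for $v\ge0$. It is continuous and strictly increasing, and $|\theta(f(x))|\le\min(1,\|x\|^2)$. Therefore
$$h(x)=\int_0^\infty\theta(f(tx))\,t^{-2}\,dt$$
is finite, homogeneous and, by dominated convergence, continuous.

If $x\in X(q,M)$ and $x\ne\sigma(q)$, Lemma 3.3(i) gives $f(t\sigma(q))<f(tx)$ for all $t>0$. Hence $h(\sigma(q))<h(x)$.

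Now let $x\ge0$ with $x_j>0$, and take $q=e_j-Mx$. Then $x$ is feasible but is not a solution, so $x'=\sigma(q)$ satisfies (3.4).

Finally, take $s$ from Lemma 3.3(ii). If $x\in\Delta$ and $s^TMx=0$, that lemma gives $h(x)>h(0)=0$. Thus the open sets $\{x\in\Delta:Ks^TMx<h(x)\}$, which increase with $K>0$, cover $\Delta$. One of them equals $\Delta$, and (3.3) holds with $Ks$ in place of $s$. ∎

The function $h$ need not be convex. This does no harm, because an improvement of the form (3.4) can be applied to a single term of a nonnegative combination. The next two lemmas exploit this fact.

**Lemma 3.5.** Let $h:R^n_+\to R$ be homogeneous and lower semicontinuous. If $h$ satisfies (3.3) for some $s\ge0$, and also (3.4), then $M\in\mathcal D$.

*Proof.* For $x\in\Delta$ and $x_j>0$, let $x^{(j)}$ be a vector $x'$ furnished by (3.4). Choose a number $c(x)$ with
$$\max\Bigl(s^TMx,\ \max_{j:\,x_j>0}h(x^{(j)})\Bigr)<c(x)<h(x).$$
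For $z\in\Delta$, put $\tau=\min\{z_i/x_i:x_i>0\}$. Then
$$z=\tau x+\sum_i(z_i-\tau x_i)e_i$$
is a nonnegative combination. Assign to it the cost
$$\psi_x(z)=\tau c(x)+\sum_i(z_i-\tau x_i)c(e_i).$$
The function $\psi_x$ is continuous, and $\psi_x(x)<h(x)$. Hence $\{z\in\Delta:\psi_x(z)<h(z)\}$ is an open neighborhood of $x$.

Finitely many of these neighborhoods cover $\Delta$. Let the columns of $V$ be $e_1,\dots,e_n$ followed by the corresponding points $x$, and put $c_k=c(V_{\cdot k})$. Then (3.1) holds. By homogeneity, every $z\ge0$ can be written as $Vu$ with $u\ge0$ and $c^Tu\le h(z)$. Applying this to $z=x^{(j)}$, where $x=V_{\cdot k}$, gives (3.2). ∎

**Lemma 3.6.** Let $M\in\mathcal D$, with certificate $(V,c,s)$. Then
$$f(x)=\min\{c^T\lambda:V\lambda=x,\ \lambda\ge0\}$$
is a solving objective. On $R^n_+$ it is the maximum of finitely many linear forms.

*Proof.* The polyhedron $\{p:V^Tp\le c\}$ contains $M^Ts$ and contains no line. By duality, $f(x)$ is the maximum of $p^Tx$ over its vertices.

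Minimizing $f$ on $X(q,M)$ amounts to the linear program
$$\text{minimize }c^T\lambda\quad\text{subject to}\quad w-MV\lambda=q,\quad \lambda\ge0,\ w\ge0. \tag{3.5}$$
For $q\in F$ this program is feasible. It is bounded because $c^T\lambda\ge s^TMV\lambda\ge-s^Tq$.

Let $(\lambda,w)$ be optimal and put $x=V\lambda$. Suppose that $x_j>0$ and $w_j>0$. Choose $k$ with $\lambda_k>0$ and $V_{jk}>0$, and take $u$ from (3.2). For small $\varepsilon>0$, the vector $\lambda+\varepsilon(u-e_k)$ is feasible and has lower cost, a contradiction. Thus every minimizer of $f$ solves $(q,M)$.

Suppose there were two minimizers, and hence a segment of them. Let $B$ be a primal and dual feasible basis for (3.5). Take any optimal solution and add a vector $\xi\ge0$ to the variables indexed by $B$. By complementary slackness, the result is optimal for the right-hand side $q+B\xi$. Every problem $(q',M)$ with $q'\in q+\operatorname{pos}B$ would therefore have a segment of solutions. This is impossible, since some such $q'$ is generic. ∎

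For fixed vectors $p^1,\dots,p^\ell$, write
$$E(q)=\{(x,t)\in R^{n+1}:\ x\in X(q,M),\ \ t\ge (p^k)^Tx\ \text{ for }k=1,\dots,\ell\}.$$
We can now state the main result.

**Theorem 3.7.** For an arbitrary $M\in R^{n\times n}$, the following are equivalent.

(a) There is a closed partial ordering of $R^n_+$ under which, for every $q\in F$, the set $X(q,M)$ has a least element that solves $(q,M)$.

(b) $M$ has a continuous solving objective.

(c) $M\in\mathcal D$.

(d) There are $p^1,\dots,p^\ell$ such that, for every $q\in F$, the linear program
$$\text{minimize }t\quad\text{subject to}\quad(x,t)\in E(q)$$
has a unique optimal solution $(\bar x,\bar t)$, and $\bar x$ solves $(q,M)$.

(e) There are $p^1,\dots,p^\ell$ and a linear bijection $L$ of $R^{n+1}$ such that, for every $q\in F$, the polyhedral set $L(E(q))$ has a least element $L(\bar x,\bar t)$ in the usual ordering, and $\bar x$ solves $(q,M)$.

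*Proof.* Theorem 2.2 shows that (a) implies (b). Lemmas 3.4 and 3.5 show that (b) implies (c), and Lemma 3.6 shows that (c) implies (d).

Assume (d). The system
$$x\in X(q,M),\qquad (p^k)^Tx\le\bar t\quad(k=1,\dots,\ell)$$
has the single solution $\bar x$, and its coefficient matrix does not depend on $q$. By Theorem 2.1 there is a constant $\kappa$, independent of $q$, such that
$$\|x-\bar x\|_\infty\le\kappa(t-\bar t)\quad\text{for all }(x,t)\in E(q). \tag{3.6}$$
Hence (e) holds with $L(x,t)=(x+\kappa te,\ t)$.

Assume (e), and put $f(x)=\max_k(p^k)^Tx$. Pull back the usual ordering by the continuous injection $x\mapsto L(x,f(x))$. This gives a closed partial ordering of $R^n_+$. Since $(\bar x,\bar t+1)\in E(q)$, we have $L(0,1)\ge0$. Therefore
$$L(\bar x,f(\bar x))\le L(\bar x,\bar t)\le L(x,f(x))\quad\text{for all }x\in X(q,M),$$
which proves (a). ∎

**Remark 1.** If $M\in\mathcal C$, then Proposition 3.2 and Lemma 3.6 give the linear solving objective $c^Tx$. For large $\kappa$, the map $x\mapsto x+\kappa(c^Tx)e$ is a linear bijection of $R^n$, and by (3.6) it makes $\bar x$ a least element. The least-element conclusion of Cottle and Pang is thus the case $m=n$.

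**Remark 2.** The passage from an arbitrary objective to a convex piecewise linear one resembles Afriat's theorem on revealed preference [1]. That theorem concerns finitely many budget sets, each cut out by one inequality. Here a finite objective has to serve for all the polyhedra $X(q,M)$.

## 4. THE EXTENT OF THE CLASS

### 4.1 P-matrices

For $x,y\ge0$, write $x\preceq y$ if
$$(Mx)_i\le(My)_i\quad\text{whenever }x_i>0.$$
This relation need not be transitive. It holds exactly when, for some $q$, the vector $x$ solves $(q,M)$ and $y\in X(q,M)$. To obtain such a $q$, take $q=w-Mx$ with $w$ zero on the support of $x$ and large elsewhere.

Consequently, for $M\in P$, a function $f$ is a solving objective if and only if
$$x\preceq y,\ x\ne y\quad\Longrightarrow\quad f(x)<f(y). \tag{4.1}$$
Note that $0\preceq y$ for every $y\ge0$. A *chain* is a finite sequence $x^0,\dots,x^T$ with $x^t\preceq x^{t-1}$ for each $t\ge1$.

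The following criterion uses a familiar construction from converse Lyapunov theory.

**Proposition 4.1.** Let $M\in P$, and let $S(x)$ be the supremum of $\sum_t\|x^t-x^{t-1}\|^2$ over all chains starting at $x$. Then $M\in\mathcal D$ if and only if $S$ is finite on $R^n_+$.

*Proof.* Let $M\in\mathcal D$. The objective $f$ of Lemma 3.6 is nonnegative by (4.1). Summing (3.6) along a chain gives $\sum_t\|x^t-x^{t-1}\|_\infty\le\kappa f(x^0)$, so $S$ is finite.

Conversely, let $S$ be finite. Chains are exactly the sequences in which $x^t$ solves $(u^t-Mx^{t-1},M)$ for some $u^t\ge0$. For fixed $u^1,\dots,u^T$, the chain depends continuously on $x^0$. Thus $S$ is a supremum of continuous functions, and $h=\sqrt S$ is lower semicontinuous. It is also homogeneous.

If $x\preceq y$, then $S(y)\ge S(x)+\|x-y\|^2$. Hence (3.3) holds with $s=0$, and (3.4) holds with $x'$ the solution of $(e_j-Mx,M)$. Lemma 3.5 applies. ∎

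**Theorem 4.2.** The class $\mathcal D\cap P$ contains every symmetric positive definite matrix, is open, and is invariant under transposition.

*Proof.* Let $M$ be symmetric positive definite, and let $x\preceq y$ with $d=y-x\ne0$. Then
$$y^TMy-x^TMx=2x^TMd+d^TMd>0.$$
So $x^TMx$ is a solving objective, as is known from quadratic programming duality [7]. Theorem 3.7 gives $M\in\mathcal D$.

For the rest of the proof, let $M\in\mathcal D\cap P$ have certificate $(V,c,s)$, and let $f(x)=\max_k(p^k)^Tx$ be the objective of Lemma 3.6. Let $A(x)$ be the set of indices attaining this maximum.

*Openness.* Let $x\ge0$ have support $\alpha$. Applying (4.1) to $x$ and $x+td$ for small $t>0$ shows that
$$d\neq0,\quad (Md)_i\ge0\ (i\in\alpha),\quad d_i\ge0\ (i\notin\alpha)\quad\Longrightarrow\quad\max_{k\in A(x)}(p^k)^Td>0.$$
There are finitely many pairs $(\alpha,A(x))$, and the unit sphere is compact. Hence all these implications persist under small perturbations of $M$. Taking $d=y-x$ gives (4.1) for the perturbed matrix, which is still in $P$.

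*Transposition.* We use induction on $n$, the case $n=1$ being trivial. Let $M/j$ be the Schur complement of $M_{jj}$. Extend $z\in R^{n-1}$ to $\hat z\in R^n$ by choosing the $j$-th coordinate so that $(M\hat z)_j=0$.

If $z\preceq z'$ for $M/j$, then $e_j+t\hat z\preceq e_j+t\hat z'$ for $M$ and small $t>0$. It follows that $z\mapsto\max_{k\in A(e_j)}(p^k)^T\hat z$ is a solving objective for $M/j$.

Put $W=M^T$. By induction, $W/j=(M/j)^T$ has a solving objective $g_j\ge0$ which is a maximum of linear forms. Choose $a\ge0$ with $(W/j)a\ge e$. Suppose that $z,z'\ge0$, $\delta\ge0$, and $((W/j)(z'-z))_i\ge-\delta$ on the support of $z$. Then $z\preceq z'+\delta a$ for $W/j$, so
$$g_j(z')\ge g_j(z)-\delta g_j(a). \tag{4.2}$$

Since $c_k\ge f(V_{\cdot k})>0$, we may put
$$v^k=V_{\cdot k}/c_k,\qquad \varphi(y)=\max_k y^TMv^k.$$
The function $\varphi$ is positive on $\Delta$, because $Wy$ has a positive component and $V$ contains $I$. If $y\in\Delta$, $y_j=0$ and $v^k_j>0$, then (3.2) gives
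$$c_k\,y^TMv^k\le y^TMVu\le\varphi(y)\,c^Tu<c_k\,\varphi(y). \tag{4.3}$$

For each $k$ choose $j(k)$ in the support of $v^k$, and define
$$g(y)=\max_k\bigl[\,y^TMv^k+\eta\,g_{j(k)}(y_{-j(k)})\,\bigr].$$
By compactness, the gaps in (4.3) are bounded away from zero. Hence, for small $\eta>0$, any $k$ attaining this maximum at a nonzero $y\ge0$ satisfies $\operatorname{supp}v^k\subseteq\operatorname{supp}y$.

We verify (4.1) for $g$ and $W$. Let $y\preceq y'$ for $W$, with $d=y'-y\ne0$. If $y=0$, then $g(y')\ge\varphi(y')>0=g(y)$. Otherwise let $k$ attain the maximum at $y$, and put $j=j(k)$ and $\theta=(Wd)_j$. The support inclusion gives $\theta\ge0$ and $d^TMv^k\ge v^k_j\theta$. Also,
$$(W/j)d_{-j}=(Wd)_{-j}-\theta\,W_{-j,j}/W_{jj}.$$

If $\theta>0$, then (4.2) gives $g(y')-g(y)\ge(v^k_j-\eta K)\theta$, with a constant $K$ independent of $y,y',\eta$. This is positive when $\eta$ is small enough. If $\theta=0$, then $d_{-j}\ne0$ and $y_{-j}\preceq y'_{-j}$ for $W/j$. In this case $g_j$ increases strictly, and again $g(y')>g(y)$. Theorem 3.7 now gives $W\in\mathcal D$. ∎

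In particular, $\mathcal D$ contains the transposes of the matrices in $\mathcal C\cap P$, which Pang and Chandrasekaran [19] treated by pivoting. The passage from $f$ to $\varphi$ is a polarity. Dupuis and Ramanan [9] use polarity in a similar spirit for the Skorokhod problem.

**Example.** The matrix
$$M=\begin{pmatrix}3&0&2&2\\0&3&2&-2\\2&2&3&0\\2&-2&0&3\end{pmatrix}$$
is symmetric with eigenvalues $3\pm2\sqrt2$, so it belongs to $\mathcal D$. We have
$$\tfrac23(e_3+e_4)\preceq e_1,\qquad\tfrac23(e_1+e_2)\preceq e_3,\qquad\tfrac23e_3\preceq e_2,\qquad\tfrac23e_1\preceq e_4.$$
A linear solving objective $p^Tx$ would therefore satisfy $p>0$ and
$$p_1+p_3>2(p_2+p_4)>\tfrac43(p_1+p_3),$$
which is impossible. Thus $M\notin\mathcal C$.

### 4.2 Matrices near the identity

To apply Proposition 4.1, we need a measure of oscillation which behaves well both coordinatewise and under linear maps. For a finite sequence $z=(z^0,\dots,z^T)$ in a Euclidean space, let
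$$\operatorname{var}_r(z)=\max\sum_l\bigl(\|z^{b_l}-z^{a_l}\|-r\bigr)^+,\qquad\Phi(z)=\int_0^\infty\operatorname{var}_r(z)\,dr,$$
where the maximum is over times $a_1\le b_1\le a_2\le b_2\le\cdots$. The number $\Phi(z)$ is finite. For every matrix $N$, the definition gives
$$\Phi(Nz)\le\|N\|^2\Phi(z),\qquad\sum_t\|z^t-z^{t-1}\|^2\le2\Phi(z). \tag{4.4}$$

The quantity $\operatorname{var}_r$ is known as truncated variation. The functional $\Phi$ comes from real interpolation between bounded sequences and sequences of bounded variation, studied by Pisier and Xu [20]. The next lemma reflects the nearly Euclidean character of that interpolation space. We claim no novelty for it, but give a direct proof.

**Lemma 4.3.** Let $z$ be a finite sequence in $R^n$ with coordinate sequences $z_i$, and let $\Lambda=3+\frac12\log_2n$. Then
$$\Phi(z)\le3\Lambda\sum_i\Phi(z_i),\qquad\sum_i\Phi(z_i)\le256\,\Lambda\,\Phi(z).$$

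*Proof.* Let $d\in R^n$ with $\|d\|>r$. Put $a=r/(2\sqrt n)$ and $y_i=(|d_i|-a)^+$. Then $\|y\|\ge\|d\|-r/2>r/2$, and
$$\sum_i\int_a^{2r}(|d_i|-\rho)^+d\rho\ \ge\ \tfrac12\sum_iy_i\min(y_i,r)\ \ge\ \tfrac12\|y\|\min(\|y\|,r)\ \ge\ \tfrac r4(\|d\|-r).$$
Summing over the increments of $z$, we obtain
$$\operatorname{var}_r(z)\le\frac4r\sum_i\int_{r/(2\sqrt n)}^{2r}\operatorname{var}_\rho(z_i)\,d\rho.$$
Integration in $r$ gives the first inequality, since $4\ln(4\sqrt n)\le3\Lambda$.

For the second, define for each integer $k$ a sequence $\zeta_k$ as follows. It starts at $z^0$. At time $t$ it is reset to $z^t$ if its previous value is farther than $2^k$ from $z^t$, and otherwise it is unchanged. Let $J_k$ be the number of resets. Then $\operatorname{var}_r(z)\ge J_k(2^k-r)$. Integrating over $[2^{k-2},2^{k-1}]$ and summing gives
$$\sum_k4^kJ_k\le\tfrac{32}5\Phi(z).$$

Put $w_k=\zeta_k-\zeta_{k+1}$. Only finitely many $w_k$ are nonzero, and $z-z^0=\sum_kw_k$. The sequence $w_k$ starts at zero and changes only when $\zeta_k$ or $\zeta_{k+1}$ is reset. It therefore has at most $J_k+J_{k+1}$ nonzero constant runs, and its values have norm at most $\beta_k=2^{k+1}$. Moreover,
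$$\sum_k(J_k+J_{k+1})\beta_k^2=5\sum_k4^kJ_k\le32\,\Phi(z). \tag{4.5}$$

Fix $\rho>0$. Call an entry $g_i$ of a value $g$ of $w_k$ *large* if $|g_i|>\rho$ or $\beta_k>\sqrt n\,\rho$, and *small* otherwise.

At a given time and coordinate, the absolute values of the small entries sum over $k$ to at most $\Lambda\rho$. Indeed, the levels with $\beta_k\le\rho$ contribute at most $2\rho$ in all. At most $1+\frac12\log_2n$ further levels contribute, each at most $\rho$.

Hence $\operatorname{var}_{2\Lambda\rho}(z_i)$ is bounded by the total variation of the sum of the large entries. In particular,
$$\operatorname{var}_{2\Lambda\rho}(z_i)\le2\sum_k\ \sum_{\text{runs }g\text{ of }w_k}|g_i|\,\mathbf 1[g_i\text{ is large}].$$
For one run of $w_k$,
$$\int_0^\infty\sum_i|g_i|\,\mathbf 1[g_i\text{ is large}]\,d\rho\le\|g\|^2+\|g\|_1\beta_k/\sqrt n\le2\beta_k^2.$$
Together with (4.5), this gives $\sum_i\Phi(z_i)\le2\Lambda\cdot2\cdot2\cdot32\,\Phi(z)$. ∎

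**Lemma 4.4.** Let $u$ and $v$ be finite real sequences with $u\ge0$. Suppose that $u^t-u^{t-1}\le v^t-v^{t-1}$ whenever $u^t>0$. Then
$$\Phi(u)\le3\Phi(v)+(u^0)^2.$$

*Proof.* Define $U_r$ like $\operatorname{var}_r(u)$, but with the signed increments $u^{b_l}-u^{a_l}$. Suppose that $a<b$ and $u^b>u^a$. Let $a'$ be the last zero of $u$ in $[a,b]$, or $a$ if there is none. Then
$$u^b-u^a\le u^b-u^{a'}\le v^b-v^{a'}.$$
Hence $U_r\le\operatorname{var}_r(v)$.

Now take a nonempty family of successive intervals $[a_l,b_l]$ over which $u$ falls, and put $b_0=0$. Rearranging the sum and using $u\ge0$, we get
$$\sum_l(u^{a_l}-u^{b_l}-r)\le\sum_l\bigl(u^{a_l}-u^{b_{l-1}}-\tfrac r2\bigr)+\bigl(u^0-\tfrac r2\bigr)\le U_{r/2}+\bigl(u^0-\tfrac r2\bigr)^+.$$
Therefore
$$\operatorname{var}_r(u)\le\operatorname{var}_r(v)+\operatorname{var}_{r/2}(v)+(u^0-r/2)^+.$$
Integration in $r$ completes the proof. ∎

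**Theorem 4.5.** For $n\times n$ matrices the following hold.

(a) If $\|M-I\|\le1/(25\log_2(64n))$, then $M\in\mathcal D$.

(b) If $n\ge189$, there is a positive definite $M$ with
$$\|M-I\|\le\frac{\pi}{\ln\lfloor n/3\rfloor-1}$$
for which no partial ordering of $R^n_+$, closed or not, has the least-element property in Theorem 3.7(a).

(c) If $n\ge32$, there is a symmetric positive definite $M\notin\mathcal C$ with $\|M-I\|\le6/\sqrt n$.

*Proof.* (a) Put $N=I-M$. Then $\|N\|\le1/(50\Lambda)<1$, so $M\in P$. Let $x=(x^0,\dots,x^T)$ be a chain. By the definition of $\preceq$, Lemma 4.4 applies to $u=x_i$ and $v=(Nx)_i$ for each $i$. Write $Q=\sum_i\Phi(x_i)$. Lemma 4.3 and (4.4) give
$$Q\le\|x^0\|^2+3\sum_i\Phi((Nx)_i)\le\|x^0\|^2+3\cdot256\Lambda\cdot\|N\|^2\cdot3\Lambda\,Q\le\|x^0\|^2+\tfrac{2304}{2500}\,Q.$$
Thus $Q\le13\|x^0\|^2$. By (4.4), $S(x^0)\le26\|x^0\|^2$, and Proposition 4.1 applies.

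In (b) and (c) it suffices to construct a matrix of order at most $n$ and adjoin an identity block.

(b) We use the logarithmic growth of triangular truncation, as in [14]. Put $m=\lfloor n/3\rfloor$. Let $H$ be the $m\times m$ matrix with entries $1/(m+1-i-j)$, the entry being zero when the denominator vanishes. Hilbert's inequality [11] states that the matrix with off-diagonal entries $1/(j-i)$ and zero diagonal has norm at most $\pi$. Reversing the columns shows that $\|H\|\le\pi$.

Write $H=H^+-H^-$ for the entrywise decomposition into positive and negative parts. The symmetric nonnegative matrix $H^+$ has an eigenvector $a\ge0$ whose eigenvalue satisfies
$$\lambda\ge\frac{e^TH^+e}m=\sum_{d=1}^m\frac1d-1\ge\ln m-1>\pi.$$
Define $M$ on $R^{3m}$ by
$$M(x,y,z)=(x,y,z)+\lambda^{-1}(Hz,Hx,Hy).$$
Then $\|M-I\|\le\pi/\lambda<1$, so $M$ is positive definite.

Let $a^k$ agree with $a$ in its first $k$ coordinates and vanish in the others. Put
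$$\xi^k=\bigl(a^k,\ \lambda^{-1}H^+(a-a^k),\ 0\bigr),\qquad k=0,\dots,m.$$
The first block of $M\xi^k$ is $a^k$, and $a^{k-1}\le a^k$. The second block is $\lambda^{-1}(H^+a-H^-a^k)$.

If the $i$-th entry of the second block of $\xi^{k-1}$ is positive, then $H_{ij}>0$ for some $j\ge k$. It follows that $(H^-a^k)_i=(H^-a^{k-1})_i=0$. Hence $\xi^{k-1}\preceq\xi^k$.

We thus have a chain from $(a,0,0)$ to $(0,a,0)$. By cyclic symmetry it continues to $(0,0,a)$ and back to $(a,0,0)$. Since solutions are unique, any ordering of the required kind must contain $\preceq$. The cycle contradicts antisymmetry.

(c) Let $2m$ be the largest power of two not exceeding $n$. Let $H_0$ be a Hadamard matrix of order $m/2$, and put
$$H=H_0\otimes\begin{pmatrix}1&-1\\-1&1\end{pmatrix},\qquad N=\frac2m\begin{pmatrix}0&H\\H^T&0\end{pmatrix},\qquad M=I+N.$$
Then $\|N\|=4/\sqrt{2m}$, which is less than both $1$ and $6/\sqrt n$.

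The diagonal blocks of $N$ vanish, so $N^+e_j\preceq e_j$ and $N^+e_j\ne e_j$ for every $j$. Each row of $N$ has $m/2$ positive entries, so $N^+e=e$. A linear solving objective would satisfy $p^TN^+e_j<p_j$ for all $j$. Summing over $j$ gives $p^Te<p^Te$. Hence $M\notin\mathcal C$. ∎

**Remark.** If $\|M-I\|<1/\sqrt n$, then $M$ is strictly diagonally dominant with positive diagonal, and so belongs to $\mathcal C$ by [3, Corollary 3.22]. The largest balls about $I$ in $\mathcal C$ and in $\mathcal D$ therefore have radii of exact order $1/\sqrt n$ and $1/\log n$, respectively. The constants have not been optimized, and the bound in (a) exceeds $1/\sqrt n$ only for large $n$.

## 5. COMPUTATIONAL CONSIDERATIONS

The certificate in Lemma 3.5 is obtained by compactness. We have given no bound on its size and no procedure for deciding membership in $\mathcal D$. In particular, Theorem 3.7 does not assert solvability in polynomial time.

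For P-matrices, however, the ordering can be put to use without being known. We rely on the following theorem of Gärtner [10]. Suppose the subsets of an $n$-element set are totally ordered. Suppose also that an oracle, given $\alpha\subseteq\beta$, either confirms that $\alpha$ is first among the subsets of $\beta$ or returns an earlier subset of $\beta$. Then a randomized algorithm finds the first set with an expected number $\exp(O(\sqrt n))$ of oracle calls.

The oracle below is the usual active-set step of quadratic programming. The point is that $M$ need not be symmetric.

**Proposition 5.1.** If $M\in\mathcal D\cap P$, then a randomized algorithm given only $q$ and $M$ solves $(q,M)$ in an expected number $\exp(O(\sqrt n))$ of arithmetic operations.

*Proof.* Let $x(\alpha)$ equal $-M_{\alpha\alpha}^{-1}q_\alpha$ on $\alpha$ and zero elsewhere. Call $\alpha$ *admissible* if $x(\alpha)$ is positive on $\alpha$. The empty set is admissible. Fix a solving objective $f$. List the admissible sets by decreasing $f(x(\alpha))$, breaking ties arbitrarily, and list the other sets after them.

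Let $\alpha\subseteq\beta$ be given. If $\alpha$ is not admissible, return the empty set. Otherwise start from $x=x(\alpha)$, and write $w=q+Mx$.

If $w_\beta\ge0$, then $x(\alpha')\preceq x(\alpha)$ for every admissible $\alpha'\subseteq\beta$. By (4.1), $\alpha$ is first among the subsets of $\beta$.

If $w_j<0$ for some $j\in\beta$, increase $x_j$. While doing so, adjust the other positive variables $x_i$ so as to maintain their equations $w_i=0$. When such a variable reaches zero, fix it there and drop its equation. Stop when $w_j=0$.

On each segment of this path, $w_j$ grows at a positive rate, namely a ratio of principal minors of $M$. The path therefore ends after at most $n$ segments, at a point $x(\alpha')$ with $\alpha'\subseteq\beta$ admissible. The initial point of each segment is related by $\preceq$ to its final point. Hence $f(x(\alpha'))>f(x(\alpha))$, and we return $\alpha'$.

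The oracle uses polynomially many operations and never evaluates $f$. The first set $\alpha$ cannot be improved, so $q+Mx(\alpha)\ge0$, and $x(\alpha)$ solves $(q,M)$. ∎
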